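# Stability of Sparse Binary Zero-Sum Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum game with payoffs in $\{0,1\}$ and a unique Nash equilibrium with supports of size $k$, every $\epsilon$-optimal strategy lies within $2k^k\epsilon$ of the equilibrium strategy, however large the game is. This is the main theorem of (Auger et al., 2014). We give a short proof, which applies Cramer's rule to the vertices of a single polytope and needs no case analysis. The same proof lowers the constant to $k^{k/2}$. As a result, the factor $k^{3k}$ in the time bound for exact solving becomes $k^{2k}$.

**Keywords:** Zero-sum matrix games, sparsity, error bounds.

## 1. Introduction

A $K\times K$ matrix game can be solved approximately in time sublinear in the size of the matrix (Grigoriadis and Khachiyan, 1995). To extract an exact Nash equilibrium (NE) from the output, one needs to know that a strategy which performs well is close to the equilibrium. For binary games with a unique NE $(x^*,y^*)$ with supports of size $k$, (Auger et al., 2014, Theorem 7) shows that every mixed strategy $y$ of the column player satisfies

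$$V(y)-V(y^*)\ \ge\ \frac{1}{2k^k}\,\|y-y^*\|_\infty, \tag{1}$$

where $V(y)$ is the best reward that the row player can obtain against $y$. The constant does not depend on $K$.

The original proof is the only proof of (1) that we know of. It establishes strict complementarity from Farkas' lemma and bounds the denominators of the equilibrium. It then proves one estimate inside the support and another outside it, and joins the two by a case analysis.

Inequalities of this type go back to (Hoffman, 1952), and subdeterminants are a classical way to quantify them (Cook et al., 1986). For real matrix games, (Wei et al., 2021) and (Anagnostides and Sandholm, 2024, Theorem 3.6) give constants that depend on the game. The latter proof also relies on strict complementarity and on cases according to the weight placed on the support.

We treat all directions at once, inside and outside the support. The normalized errors $(y-y^*)/(V(y)-V(y^*))$ lie in one polyhedron. It is bounded because $y^*$ is unique. Apart from sign constraints, it has at most $k+1$ constraints, because $x^*$ is unique. Cramer's rule then bounds its vertices, which gives (1).

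Section 2 recalls the setting. Section 3 contains the proof and its algorithmic consequences, and Section 4 compares it with the original one.

## 2. Games and algorithms

Section 2.1 fixes the notation for games. Section 2.2 describes the algorithms that motivate (1) and is used only in Section 3.5.

### 2.1. Matrix games and optimal strategies

Let $M$ be a $K\times K$ matrix with entries in $\{0,1\}$ and rows $M_1,\dots,M_K$. Write $\Delta$ for the set of probability vectors in $\mathbb R^K$ and $e_i$ for the $i$-th unit vector. The row player picks $x\in\Delta$ to maximize $x^TMy$, and the column player picks $y\in\Delta$ to minimize it. Put

$$V(y)=\max_i M_iy,\qquad v=\min_{y\in\Delta}V(y).$$

A strategy $y$ is *optimal* if $M_iy\le v$ for all $i$. A strategy $x$ is *optimal* if $x^TMy\ge v$ for all $y\in\Delta$. The NE are the pairs of optimal strategies, so the NE is unique exactly when each player has a single optimal strategy. A pair $(x,y)$ is an *$\epsilon$-NE* if $V(y)<v+\epsilon$ and $x^TMy'>v-\epsilon$ for all $y'\in\Delta$.

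Passing to the binary matrix $(1-M_{j,i})_{i,j}$ exchanges the players. Every result below therefore holds for both of them.

### 2.2. Truncation and rounding

For any fixed $\delta>0$, the algorithm of (Grigoriadis and Khachiyan, 1995) returns an $\epsilon$-NE $(x,y)$ with probability at least $1-\delta$ in time $O(K\log K/\epsilon^2)$. Given an upper bound $k$ on the support sizes of the equilibrium, set

$$c=\lceil k^{k/2}\rceil,\qquad C=\operatorname{lcm}(1,2,\dots,\lfloor k^{k/2}\rfloor).$$

Two ways of finishing are analyzed in (Auger et al., 2014):

- **Truncation** keeps the rows with $x_i>1/(2c)$ and the columns with $y_j>1/(2c)$, and solves the remaining game by linear programming.
- **Rounding** moves each coordinate of $x$ and $y$ to the nearest multiple of $1/C$, and renormalizes.

## 3. Analysis

Section 3.1 defines the polyhedron and lists the standard facts we use. Section 3.2 draws one consequence from the uniqueness of each optimal strategy, and Section 3.3 completes the proof of (1). Sections 3.4 and 3.5 are needed only for the algorithms.

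### 3.1. Notation and tools

Besides Cramer's rule, the proof of (1) uses two textbook results.

- **The minimax theorem** (von Neumann, 1928). For every real matrix $N$, $\max_{x\in\Delta}\min_{y\in\Delta}x^TNy=\min_{y\in\Delta}\max_{x\in\Delta}x^TNy$.
- **Rays and vertices of polyhedra** (Schrijver, 1986, Chapter 8). An unbounded polyhedron containing $0$ contains a half-line starting at $0$. A bounded polyhedron is the convex hull of its vertices. Each vertex is the only solution of the equations given by the constraints that are tight at it.

From now on, $M$ has a unique NE $(x^*,y^*)$, and $k$ is the size of the support of $x^*$. Let $I=\{i: M_iy^*=v\}$ be the set of best replies to $y^*$, and let $J=\{j:y^*_j>0\}$. Define

$$Q=\Big\{u\in\mathbb R^K:\ \sum_j u_j=0,\quad u_j\ge0\ \text{ for } j\notin J,\quad M_iu\le1\ \text{ for } i\in I\Big\}.$$

This polyhedron contains $0$. If $y\in\Delta$ and $y\ne y^*$, then $V(y)>v$, and $M_i(y-y^*)\le V(y)-v$ for $i\in I$. Hence

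$$\frac{y-y^*}{V(y)-v}\in Q. \tag{2}$$

It remains to bound the size of $Q$.

### 3.2. Consequences of uniqueness

**Lemma 1** *The polyhedron $Q$ is bounded.*

**Proof** Otherwise there is $r\ne0$ with $tr\in Q$ for all $t\ge0$. Then $\sum_jr_j=0$, $r_j\ge0$ for $j\notin J$, and $M_ir\le0$ for $i\in I$. Since $y^*_j>0$ for $j\in J$ and $M_iy^*<v$ for $i\notin I$, a small enough $t>0$ gives $y^*+tr\in\Delta$ and $M_i(y^*+tr)\le v$ for all $i$. This is a second optimal strategy, a contradiction. ■

The next statement is classical (Bohnenblust et al., 1950; Gale and Sherman, 1950). We derive it from Lemma 1, using the idea that a unique optimum survives small changes of the objective (Mangasarian, 1979).

**Lemma 2** *We have $x^*_i>0$ for every $i\in I$. In particular, $|I|\le k$.*

**Proof** Fix $i\in I$. By Lemma 1 there is $t>0$ such that $1+tM_iu\ge0$ for all $u\in Q$. Substituting the point (2) gives

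$$V(y)+tM_iy\ \ge\ (1+t)v\qquad\text{for all } y\in\Delta,$$

the case $y=y^*$ being an equality. The left side is $\max_{x\in\Delta}(x+te_i)^TMy$. Apply the minimax theorem to the matrix obtained by adding $tM_i$ to every row of $M$. It yields $x\in\Delta$ with

$$(x+te_i)^TMy\ \ge\ (1+t)v\qquad\text{for all } y\in\Delta.$$

So $(x+te_i)/(1+t)$ is optimal and must equal $x^*$. Its $i$-th coordinate is positive. ■

### 3.3. Stability of the equilibrium

Let $h_k$ be the largest absolute value of the determinant of a $\{0,1\}$ matrix of order at most $k+1$. Expanding the determinant gives

$$h_k\le(k+1)\cdot k!\le 2k\cdot k^{k-1}=2k^k.$$

The following theorem therefore contains (1).

**Theorem 3** *Let $M$ be a $K\times K$ matrix with entries in $\{0,1\}$ and a unique NE $(x^*,y^*)$, and let $k$ be the size of the support of $x^*$. Then*

$$\forall y\in\Delta,\qquad \|y-y^*\|_\infty\le h_k\,\big(V(y)-V(y^*)\big).$$

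**Proof** By (2) and Lemma 1, it suffices to show that $\|u\|_\infty\le h_k$ at each vertex $u$ of $Q$. Such a vertex is the only solution of a system consisting of some equations $u_j=0$, the equation $\sum_ju_j=0$, and some equations $M_iu=1$ with $i\in I$.

Delete the equations $u_j=0$ together with their unknowns. By Lemma 2, the other unknowns are determined by at most $k+1$ equations, whose coefficients and right-hand sides lie in $\{0,1\}$. A maximal independent subset of these equations is an invertible square system. In Cramer's rule for this system, the denominator is a nonzero integer and each numerator has absolute value at most $h_k$. ■

This completes the proof of (1). A better estimate of $h_k$ improves the constant.

**Remark 4** A standard form of Hadamard's inequality states that an $n\times n$ matrix with entries in $\{0,1\}$ has determinant at most $(n+1)^{(n+1)/2}/2^n$ in absolute value (see Hansen et al., 2013, Section 2.3). Hence, for $k\ge2$,

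$$h_k\le\frac{(k+2)^{(k+2)/2}}{2^{k+1}}\le k^{k/2}.$$

The second inequality is an equality for $k=2$. For $k\ge3$, the ratio of its two sides is at most $e(k+2)/2^{k+1}<1$. As $h_1=1$, we have $h_k\le k^{k/2}$ for every $k\ge1$.

### 3.4. Denominators of the equilibrium

Exact solving also requires a description of the equilibrium itself. The next lemma is known (Shapley and Snow, 1950; Hansen et al., 2013; Auger et al., 2014). We include a proof so that the application is self-contained too.

**Lemma 5** *The support of $x^*$ is $I$, and $|I|=|J|=k$. The coordinates of $x^*$ and $y^*$ are rational, with a common denominator at most $h_k$. The restriction $(x^*_I,y^*_J)$ is the only NE of the submatrix $A$ of $M$ indexed by $I\times J$.*

**Proof** We have $\sum_ix^*_iM_iy^*=v$ and $M_iy^*\le v$ for all $i$. So the support of $x^*$ is contained in $I$, and it equals $I$ by Lemma 2. The same averaging argument gives $(x^*)^TMe_j=v$ for $j\in J$. Writing $\mathbf 1$ for an all-ones vector, put

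$$B=\begin{pmatrix}A&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix},\qquad\text{so that}\qquad B\begin{pmatrix}y^*_J\\-v\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix},\quad B^T\begin{pmatrix}x^*_I\\-v\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}. \tag{3}$$

Let $(r,s)$ lie in the kernel of $B$, with the sign chosen so that $s\ge0$. Extend $r$ by zeros outside $J$. Then $tr\in Q$ for all $t\ge0$, so $r=0$ by Lemma 1, and then $s=0$. Thus $B$ is injective and $|J|\le|I|$. Exchanging the players gives $|I|\le|J|$, so $B$ is invertible. By (3) and Cramer's rule, $|\det B|\le h_k$ is a common denominator of $x^*$ and $y^*$.

By (3), the pair $(x^*_I,y^*_J)$ is a NE of $A$ with value $v$. Any optimal column strategy $z$ of $A$ satisfies $Az\le v\mathbf 1$ and $(x^*_I)^TAz=v$. Since $x^*_I$ is positive, this forces $Az=v\mathbf 1$, and so $z=y^*_J$ because $B$ is invertible. The argument for the row player is symmetric. ■

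### 3.5. Application to exact solving

Since $h_k$ is nondecreasing, $k$ may now be any upper bound on the support sizes. The integers $c$ and $C$ are those of Section 2.2.

**Corollary 6** *Applied to an $\epsilon$-NE of $M$, truncation returns $(x^*,y^*)$ if $\epsilon\le1/(2c^2)$, and rounding returns $(x^*,y^*)$ if $\epsilon\le1/(2cC)$.*

**Proof** By Theorem 3 and Remark 4, each coordinate of the $\epsilon$-NE differs from its equilibrium value by less than $c\epsilon$.

For truncation, this error is below $1/(2c)$, while the nonzero equilibrium coordinates are at least $1/c$ by Lemma 5. The rows and columns kept are therefore exactly $I$ and $J$. By Lemma 5 again, solving that game gives the equilibrium.

For rounding, the error is below $1/(2C)$. The equilibrium coordinates are multiples of $1/C$, since their common denominator is at most $k^{k/2}$. ■

The precisions $1/(4ck^k)$ and $1/(4Ck^k)$ used in (Auger et al., 2014) meet these conditions, so the guarantees of that paper follow. The coarser precision $1/(2c^2)$ already lets truncation find the exact NE, with any fixed confidence, in time

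$$O\big(K\log K\cdot k^{2k}+\operatorname{poly}(k)\big).$$

## 4. Conclusion

Inequality (1) follows from one inclusion, two short lemmas and one use of Cramer's rule. It holds with $k^{k/2}$ in place of $2k^k$.

### Comparison with the original proof

Applying Cramer's rule at a vertex of a polyhedron of directions is an idea of (Auger et al., 2014, Lemma 5), where it handles games with full support. More generally, the growth of a linear program at a unique optimum is known to be governed by the edges leaving that optimum (Xiong and Freund, 2023, Section 5.2). The simplification here comes from two changes.

- **Directions may leave the support.** The extra constraints $u_j\ge0$ do not enlarge the determinants, because a tight one only deletes an unknown. The proof of (1) thus needs no restricted game, no denominators of $x^*$ or $y^*$, no decomposition of $y$ and no cases. The determinant bound enters once instead of twice, which explains the smaller constant.
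- **Boundedness comes before complementarity.** Defining $Q$ through the best replies to $y^*$ makes Lemma 1 immediate. Strict complementarity then follows from one application of the minimax theorem.

### Extensions

Lemmas 1 and 2 hold, with the same proofs, for any real rectangular matrix with a unique NE. The entries matter only when Cramer's rule is applied. If they are integers of absolute value at most $L\ge1$, each numerator has one $\{0,1\}$ column and at most $k$ other columns. Theorem 3 then holds with $(k+1)!\,L^k$ in place of $h_k$.
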